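# The Optimal Approximation Ratio for Minimum Height Decision Trees of Given Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision tree for an $n$-element set $A\subseteq\{0,1\}^m$ identifies a hidden element of $A$ by reading its entries. Bshouty and Makhoul approximated the minimum depth of such a tree in polynomial time within $(\ln 2)\mathrm{DEN}(A)\le(\ln 2)(\mathrm{ETD}(A)+1)$, where DEN is the density and ETD is the extended teaching dimension.

We determine the best polynomial time ratio for every density bound $D>2$. It is
$$\rho(D)=\frac1{\log_2\frac D{D-1}}\le(\ln 2)\Big(D-\frac12\Big).$$
For every $\epsilon>0$ the ratio $\rho(D)+\epsilon$ is achievable, and $\rho(D)-\epsilon$ is not, unless FPT = W[2].

For the extended teaching dimension $E$ we show that any constant can be subtracted from $(\ln 2)E$ when $E$ is large, but that no polynomial time algorithm has ratio $o(E)$ unless FPT = W[1]. For each fixed $E\ge3$ we improve Moshkov's bound and locate the best ratio between $(E-1)/\log_2E$ and $(E-1)/\log_2(E-1)$. Finally, every ratio $\mathrm{DEN}(A)^{1/c}$ is achievable in quasi-polynomial time, so these lower bounds are unlikely to follow from NP-hardness.

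## 1 Introduction

A set $A\subseteq\{0,1\}^m$ of size $n$ is given, and one element $a\in A$ is hidden. A query reveals one entry of $a$. An adaptive strategy that always identifies $a$ is a *decision tree for $A$*, and its depth is the number of queries it asks in the worst case. Let $\mathrm{OPT}(A)$ be the smallest possible depth. An $\alpha$-approximation algorithm constructs a tree of depth at most $\alpha\cdot\mathrm{OPT}(A)$. We ask how small $\alpha$ can be when the running time is polynomial in $n$ and $m$. In the language of learning theory, this is exact learning of an explicitly given class from membership queries.

### 1.1 Previous and New Results

The greedy algorithm of Arkin et al. [1] always asks the most balanced query. Its ratio is $\ln n$, up to lower order terms [14]. As a function of $n$ this is optimal unless P = NP [9, 4].

Better ratios are possible for structured sets. For $E=\mathrm{ETD}(A)$, Moshkov [13] (see also Hegedüs [7]) constructed trees of depth $E+(E/\log E)\log n$. His construction is polynomial for each fixed $E$, with an exponent that grows with $E$. Bshouty and Makhoul [2, Theorem 3] introduced the density and proved that the greedy algorithm has ratio
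$$(\ln2)\mathrm{DEN}(A)\le(\ln 2)(\mathrm{ETD}(A)+1).$$

They also assert that improving this ratio would imply P = NP. The statement they prove [2, Theorem 4] concerns the number of queries: depth $(1-\epsilon)\mathrm{DEN}(A)\ln n$ cannot be guaranteed. This does not bound the ratio as a function of the density, because the hard instances may have density far above $\log n$. We know of no earlier work that determines the best ratio in terms of either measure.

We prove the following results.

1. **The exact ratio for the density** (Theorem 1, the main result). For every real $D>2$, the approximation threshold on sets of density at most $D$ is $\rho(D)=1/\log\frac D{D-1}$, unless FPT = W[2]. For example, at $D=3$ the ratio $2.079\ldots$ of [2] is replaced by the optimal $1.709\ldots$. The upper bound comes from solving the recurrence of [2] exactly. The main work is the matching lower bound. The ratio remains asymptotically optimal when $D$ grows as fast as $\log n/(\log\log n)^2$ (Theorem 2).

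2. **The order of the ratio for the extended teaching dimension** (Theorem 3). For every constant $c$ there is a polynomial time algorithm with ratio $(\ln2)E-c$ for all large $E$. No polynomial time algorithm has ratio $o(E)$ unless FPT = W[1]. In particular, no single polynomial time algorithm attains Moshkov's ratio $O(E/\log E)$.

3. **Fixed extended teaching dimension** (Theorem 4). For each $E\ge3$ we lower Moshkov's bound to less than $1+\frac{E-1}{\log(E-1)}\log n$. No ratio below $(E-1)/\log E$ is achievable unless FPT = W[2]. The two ratios differ by $O(1/\log^2E)$.

4. **Quasi-polynomial time** (Theorem 5). For every constant $c$, the ratio $\mathrm{DEN}(A)^{1/c}$ is achievable in quasi-polynomial time. This explains why the lower bounds use parameterized assumptions.

We do not determine whether the leading constant $\ln 2$ in the second result can be lowered.

All the lower bounds follow one plan. We first build a set with small density or small dimension on which an adversary can delay the learner for a long time. We then add queries that come from a set cover instance. A small cover lets the learner finish with about $\log n$ queries. If there is no small cover, the new queries do not defeat the adversary. Adding queries never increases DEN or ETD, so the measure of the instance is controlled separately from the size of the cover.

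Set cover was reduced to this problem by Laber and Nogueira [9]. We use the parameterized set cover lower bounds of Lin, Ren, Sun and Wang [10] and of Guruswami and Ren [6]; see also Lin and Zheng [11]. Other borrowed ideas are credited where they appear.

## 2 Definitions and Preliminary Results

This section fixes the notation and states the facts about set cover that we need.

### 2.1 Notation

We write $[q]=\{1,\ldots,q\}$, $[0]=\emptyset$ and $\log=\log_2$. We assume $n\ge3$.

We often identify a query with the set of elements on which its answer is 1. Thus a finite set, together with a family of subsets that separates its elements, defines an instance. A node of a tree at which only one answer is possible is always removed.

For $B\subseteq A$, let $\mathrm{MAJ}(B)$ be the entrywise majority of $B$, with ties broken arbitrarily. Comparing power series gives
$$-\ln(1-y)\ge\frac y{1-y/2}\qquad(0\le y<1).\tag{1}$$
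In particular, $\rho(D)\le(\ln2)(D-1/2)$.

For an integer $E\ge3$, let $\lambda_E$ be the unique root in $(1,2)$ of
$$\lambda^{E-1}=\lambda+E-2.$$
Since $E-1<\lambda_E^{E-1}<E$, we have
$$\frac{E-1}{\log E}<\frac1{\log\lambda_E}<\frac{E-1}{\log(E-1)}.\tag{2}$$

### 2.2 Optimal Algorithm

Counting leaves gives $\mathrm{OPT}(A)\ge\log n$.

**Lemma 1.** In time $(2m)^d\,\mathrm{poly}(n,m)$ one can decide whether $\mathrm{OPT}(A)\le d$ and, if so, find an optimal tree.

*Proof.* Try every query that splits $A$, and recurse on both parts with bound $d-1$. ∎

Take $d=\lceil1/\epsilon\rceil$. For $\alpha\ge1$, the lemma turns a polynomial time guarantee of $\alpha\cdot\mathrm{OPT}(A)+1$ into a polynomial time $(\alpha+\epsilon)$-approximation.

### 2.3 Extended Teaching Dimension and Density

A set $S\subseteq[m]$ is a *specifying set* for $h\in\{0,1\}^m$ if at most one element of $A$ agrees with $h$ on $S$. The *extended teaching dimension* $\mathrm{ETD}(A)$ is the least $E$ such that every $h$ has a specifying set of size at most $E$. The *density* [2] is
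$$\mathrm{DEN}(A)=\max_{B\subseteq A,\ |B|\ge2}\frac{|B|-1}{\mathrm{MAMI}(B)},\qquad \mathrm{MAMI}(B)=\max_Q\min(|B\cap Q|,|B\setminus Q|),$$
where $Q$ ranges over the queries.

**Lemma 2.** We have $2\le\mathrm{DEN}(A)\le\mathrm{ETD}(A)\le\mathrm{OPT}(A)$.

*Proof.* A subset of size three gives the first inequality.

For the second, let $S$ be a smallest specifying set for $\mathrm{MAJ}(B)$. At least $|B|-1$ elements of $B$ disagree with $\mathrm{MAJ}(B)$ somewhere on $S$. Each index accounts for at most $\mathrm{MAMI}(B)$ of them.

The last inequality is Moshkov's [13]: the queries on the path that $h$ follows in an optimal tree form a specifying set for $h$. ∎

### 2.4 Set Cover

For a family $\mathcal S$ of subsets of $U$, let $\tau(\mathcal S)$ be the least number of members that cover $U$, or $\infty$ if there is no cover. Taking $J$ disjoint copies of $(U,\mathcal S)$ multiplies $\tau$ by $J$.

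An FPT algorithm with parameter $k$ runs in time $F(k)$ times a fixed polynomial in the input length, for some computable $F$. The assumption FPT ≠ W[1] says that $k$-Clique has no FPT algorithm. It implies FPT ≠ W[2].

Lin, Ren, Sun and Wang [10, Theorem 12 and its proof] showed that, for every constant $a$, no FPT algorithm distinguishes $\tau\le k$ from $\tau>ak$ unless FPT = W[2]. We use this in the following form.

**Lemma 3.** Fix constants $a,\kappa_0\ge1$. Consider instances $(U,\mathcal S,\kappa)$ with $\kappa\ge\kappa_0$ and $\log|U|\le2\kappa$. Unless FPT = W[2], no algorithm distinguishes $\tau(\mathcal S)\le\kappa$ from $\tau(\mathcal S)>a\kappa$ in time $2^{O(\kappa)}\mathrm{poly}(|\mathcal S|)$.

*Proof.* Given $(U',\mathcal S',k)$, take $J$ disjoint copies, where $J$ is least with $\kappa:=Jk\ge\max(\kappa_0,\log|U'|)$. The gap is preserved, and $\log|U|=\log J+\log|U'|\le2\kappa$. Since $\kappa\le k+\kappa_0+\log|U'|$, the stated running time is FPT in $k$. ∎

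In reductions from $k$-Clique, the graph $G$ has $\nu$ vertices and $k\ge2$. We always assume that $\nu$ exceeds a sufficiently large computable function of $k$. Smaller graphs are handled by exhaustive search.

For every integer $q\ge\binom k2$, Guruswami and Ren [6, Section 1] construct a set system in time $\nu^{O(1)}2^{O(q\log q)}$. It has $\tau\le\binom k2$ if $G$ has a $k$-clique, and $\tau>q$ otherwise. Choosing $q=\lfloor\log\nu/\log\log\nu\rfloor$ and taking $\lfloor(\log\nu)/k^2\rfloor$ disjoint copies gives the next lemma.

**Lemma 4** ([6])**.** One can construct in polynomial time a system $(U,\mathcal S)$ with $|U|\le\nu^{c_0}$, for an absolute constant $c_0\ge1$, such that

- if $G$ has a $k$-clique, then $\tau(\mathcal S)\le\log\nu$;
- otherwise, $\tau(\mathcal S)>(\log\nu)^2/(4k^2\log\log\nu)$.

We also need a system with a very small universe. It is constructed in Appendix A.

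**Lemma 5.** Let $g=\lceil\log\log\nu\rceil$ and $M=4kg^2$. One can construct in polynomial time a system $(U_0,\mathcal S_0)$ with $\log|U_0|\le c_1g$, for an absolute constant $c_1$, such that

- if $G$ has a $k$-clique, then $\tau(\mathcal S_0)\le k^2M$;
- otherwise, $\tau(\mathcal S_0)>gM$.

## 3 Bounds for OPT

We first construct sets that need deep trees. We then give three constructions of shallow trees. The results of this section are unconditional.

### 3.1 Lower Bounds

Let $X$ be an instance with a colouring $\chi:X\to U$. We call $X$ *$r$-resistant* if an adversary can answer any $r$ or fewer adaptive queries so that at least two elements of every colour remain consistent with the answers.

Given a family $\mathcal S$ of subsets of $U$, number the elements of $X$ as $1,\ldots,n$. Let $X*\mathcal S$ be the instance obtained by adding the queries
$$\chi^{-1}(S)\cap[\theta],\qquad S\in\mathcal S,\ \theta\in[n].$$

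**Lemma 6.** For $A=X*\mathcal S$ we have

1. $\mathrm{DEN}(A)\le\mathrm{DEN}(X)$ and $\mathrm{ETD}(A)\le\mathrm{ETD}(X)$;
2. $\mathrm{OPT}(A)\le\tau(\mathcal S)+\lceil\log n\rceil$;
3. if $X$ is $r$-resistant and $\tau(\mathcal S)>r$, then $\mathrm{OPT}(A)>r$.

*Proof.* Adding queries cannot decrease $\mathrm{MAMI}(B)$. A specifying set for the restriction of $h$ to the old queries is also a specifying set for $h$. This proves (1).

For (2), ask $\chi^{-1}(S)$ for the sets $S$ of a smallest cover until an answer is 1. For that $S$, the queries $\chi^{-1}(S)\cap[\theta]$ allow binary search.

For (3), answer old queries by the resistant strategy and new queries by 0. After $r$ queries, some colour lies in none of the sets $S$ that were used. Two elements of that colour are consistent with all the answers. ∎

The next lemma gives resistant sets of small density. It uses greedy covering by biased vectors, as in the constructions of universal sets and partition systems [15, 5]. We add a correlation condition that controls the density.

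**Lemma 7.** Fix $D>2$ and $\gamma>0$. For every sufficiently large integer $r$ and every $U$ with $|U|\le2^r$, one can construct in time $2^{O(r)}$ an $r$-resistant instance $X$, coloured by $U$, with
$$\mathrm{DEN}(X)\le D,\qquad \log|X|\le\log|U|+\Big(\frac1{\rho(D)}+\gamma\Big)r.$$

*Proof.* Choose a rational $p\in(1/D,1/2)$ and an integer $s$ with
$$\log\frac1{1-p}\le\frac1{\rho(D)}+\frac\gamma2,\qquad \frac2s\le\Big(p-\frac1D\Big)^2.$$
Put $\ell=2s^2r$ and $q=(1-p)^r\ge2^{-r}$. For $x\in\{0,1\}^\ell$ write $\tilde x=x-(p,\ldots,p)$.

We construct a list of rows in $\{0,1\}^\ell$. It has $sr+2$ batches for each colour, and each batch has at most $\lceil2\ell/q\rceil$ rows. We require that

(a) $\langle\tilde x,\tilde y\rangle\le\ell/s$ for any two rows at different places in the list;

(b) for every $r$-set $I\subseteq[\ell]$, every batch has a row that is zero on $I$.

The list will have at most $n_0=|U|(sr+2)\lceil2\ell/q\rceil\le4^r\mathrm{poly}(r)$ rows.

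*Construction.* Suppose that some sets $I$ still have no zero row in the current batch. Draw $x$ with independent entries, each equal to 1 with probability $p$. For an earlier row $y$, the quantity $\langle\tilde x,\tilde y\rangle$ is a sum of $\ell$ independent terms of mean zero, each in an interval of length at most 1. By Hoeffding's inequality, (a) fails for some earlier row with probability at most
$$n_0e^{-2\ell/s^2}=n_0e^{-4r}\le q/2.$$
The expected fraction of the remaining sets $I$ on which $x$ is zero equals $q$. Hence some $x$ satisfies (a) and is zero on at least a $q/2$ fraction of them. Find it by exhaustive search and append it.

Since $2^\ell(1-q/2)^{2\ell/q}<1$, the batch is completed within the allowed number of rows. The total time is $2^{O(r)}$.

Let $X$ be the set of places in the list, each coloured by the colour of its batch. The queries are the $\ell$ columns and all subsets of $X$ of size at most $s$. For large $r$, the bound on $\log|X|$ follows from $|X|\le n_0$.

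*Resistance.* Answer every query by 0. By (b), each colour has $sr+2$ rows that are zero on all the columns asked. The subset queries eliminate at most $sr$ of them.

*Density.* Let $B\subseteq X$ with $|B|\ge2$. If $|B|\le s$, a subset query gives
$$\mathrm{MAMI}(B)=\lfloor|B|/2\rfloor\ge(|B|-1)/D.$$
Otherwise, let $f_j$ be the fraction of $B$ that has a 1 in column $j$. By (a),
$$\frac1\ell\sum_{j=1}^\ell(f_j-p)^2=\frac1{\ell|B|^2}\sum_{x,y\in B}\langle\tilde x,\tilde y\rangle\le\frac1{|B|}+\frac1s\le\Big(p-\frac1D\Big)^2.$$
So some $j$ satisfies $1/D\le f_j\le2p-1/D\le1-1/D$. This gives $\mathrm{MAMI}(B)\ge|B|/D$. ∎

For the extended teaching dimension we place a copy of one set system at every node of a complete tree.

**Lemma 8.** Let $\mathcal S_0$ be a family of subsets of $[b]$ with $\tau_0=\tau(\mathcal S_0)<\infty$. For every $z\ge1$ and every $U$ there is an instance $X$, coloured by $U$, such that
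$$|X|=2|U|b^z,\qquad \mathrm{ETD}(X)\le\max(3,\tau_0),$$
and $X$ is $z(\tau_0-1)$-resistant. It can be constructed in time $\mathrm{poly}(|X|,|\mathcal S_0|,z)$ without knowing $\tau_0$.

*Proof.* Let $X=[b]^z\times[2|U|]$. The last coordinate determines the colour, with two values for each colour. For a word $v$ over $[b]$ of length at most $z$, let $X_v$ be the set of elements that begin with $v$. For $|v|<z$ and $T\subseteq[b]$, put $X_{v,T}=\bigcup_{t\in T}X_{vt}$.

The following queries are *attached to* $v$:

- $X_v$;
- if $|v|<z$, the sets $X_{v,S\cap[\theta]}$ and $X_v\setminus X_{v,S}$, for $S\in\mathcal S_0$ and $0\le\theta\le b$;
- if $|v|=z$, the sets $\{v\}\times[\theta]$, for $0\le\theta\le2|U|$.

Equal subsets count as one query.

*Dimension.* Let $h$ assign a bit to each query. If $h(\emptyset)=1$ or $h(X)=0$, that query alone is a specifying set. Otherwise, take a longest word $v$ with $h(X_v)=1$.

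If $|v|=z$, there is $\theta$ with $h(\{v\}\times[\theta-1])=0$ and $h(\{v\}\times[\theta])=1$. These two queries leave one element.

If $|v|<z$, take a cover $S_1,\ldots,S_{\tau_0}$ of $[b]$, and put $W=X_v\setminus X_{v,S_{\tau_0}}$. There are three cases.

- Some $h(X_{v,S_i})$ is 1. Choose $\theta$ with $h(X_{v,S_i\cap[\theta-1]})=0$ and $h(X_{v,S_i\cap[\theta]})=1$. These two answers force membership in $X_{v\theta}$. By the choice of $v$ we have $h(X_{v\theta})=0$. So three queries leave no element.
- All $h(X_{v,S_i})$ are 0, and $h(W)=1$. Then $W$ and the sets $X_{v,S_i}$ with $i<\tau_0$ leave no element.
- All $h(X_{v,S_i})$ are 0, and $h(W)=0$. Then $X_v$, $W$ and $X_{v,S_{\tau_0}}$ leave no element.

*Resistance.* The adversary plays $z$ rounds of $\tau_0-1$ queries each. It maintains a word $v$ and a set $R\subseteq[b]$ such that all of $X_{v,R}$ is consistent with its answers. Initially $v$ is empty, and each round starts with $R=[b]$.

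For every query there is $S\in\mathcal S_0$ such that the query is constant on $X_{v,[b]\setminus S}$:

- For a query attached to $v$, this follows from the definition.
- A query attached to a word beginning with $vt$ is contained in $X_{vt}$, so any $S\ni t$ works.
- Every other query is constant on $X_v$.

The adversary answers with that constant and removes $S$ from $R$. Since $\tau_0-1$ sets do not cover $[b]$, the set $R$ stays nonempty. At the end of the round the adversary appends a letter of $R$ to $v$. After $z$ rounds, all of $\{v\}\times[2|U|]$ is still consistent. ∎

### 3.2 Upper Bounds

In the next three proofs, $B$ is the set of elements consistent with the answers so far, and its *weight* is $|B|-1$. The first proof uses the recurrence from [2, Theorem 3].

**Lemma 9.** If $\mathrm{DEN}(A)\le D$, the greedy algorithm constructs a tree of depth at most $1+\rho(D)\log(n-1)$.

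*Proof.* After the most balanced query, the weight is at most
$$|B|-1-\mathrm{MAMI}(B)\le(1-1/D)(|B|-1).$$
An internal node has weight at least 1. If its depth is $d$, then $(n-1)(1-1/D)^d\ge1$, that is, $d\le\rho(D)\log(n-1)$. ∎

For the extended teaching dimension it helps to choose several queries at once. This device is known for set cover; see the introduction of [10].

**Lemma 10.** For every $t\ge1$ there is an algorithm with running time $m^t\mathrm{poly}(n,m)$ that, whenever $E=\mathrm{ETD}(A)\ge2t$, constructs a tree of depth at most $t+(E-t/2)\ln n$.

*Proof.* In each phase put $h=\mathrm{MAJ}(B)$. Find $t$ indices on which the fewest elements of $B$ agree with $h$, and ask all of them.

If an answer differs from $h$, at most $|B|/2$ elements remain. The weight is then multiplied by at most $1/2\le1-t/E$.

Suppose that all the answers agree with $h$. Take a specifying set for $h$ of size exactly $E$. At least $|B|-1$ elements of $B$ disagree with $h$ on it, and a random $t$-subset detects each of them with probability at least $t/E$. Our choice is at least as good as this average. So the weight is again multiplied by at most $1-t/E$.

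By (1), every path has at most $1+(E/t-1/2)\ln n$ phases. Every phase splits $B$, so the whole tree has fewer than $n$ phases. ∎

The last construction follows Moshkov [13, 7] in asking a specifying set for the majority vector in greedy order. The change is that a phase stops as soon as it has made enough progress. For $E=3$ the number $\lambda_E$ is the golden ratio, and the rule resembles the golden bisect algorithm of [3].

**Lemma 11.** Let $E\ge3$. Suppose that a specifying set of size at most $E$ can be found in polynomial time for every $h$. Then a tree of depth at most
$$1+\frac{\log(n-1)}{\log\lambda_E}$$
can be constructed in polynomial time.

*Proof.* Write $\lambda=\lambda_E$. We have
$$\lambda^i\le\lambda+i-1\qquad(1\le i\le E-1),\tag{3}$$
because the left side is convex in $i$ and equality holds at both ends.

Let $B$ have weight $w\ge1$. Put $h=\mathrm{MAJ}(B)$, and find a specifying set $S$ for $h$ with $|S|\le E$. Order $S$ greedily, starting from $B_0=B$. The $i$th index maximizes the number $d_i$ of elements of $B_{i-1}$ that disagree with $h$ there, and $B_i$ consists of the other elements of $B_{i-1}$. Then $d_1\ge d_2\ge\cdots$ and $|B_{|S|}|\le1$.

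Let $j\ge1$ be least with $|B_j|-1\le w/\lambda^j$. We claim that $j\le E-1$. Otherwise $j=|S|=E$ and $|B_{E-1}|-1\le d_E$, so
$$w=d_1+\cdots+d_{E-1}+|B_{E-1}|-1\ge E(|B_{E-1}|-1).$$
Since $\lambda^{E-1}<E$, this contradicts the minimality of $j$.

The phase asks the first $j$ indices in order, and stops early if an answer differs from $h$. We show that a phase of $i$ queries leaves weight at most $w/\lambda^i$.

If all the answers agree with $h$, this is the definition of $j$. Otherwise the new weight is $d_i-1$. For $i=1$ it is at most $w/2\le w/\lambda$. For $2\le i\le j$, the minimality of $j$ and (3) give
$$(i-1)d_i\le|B|-|B_{i-1}|<w-\frac w{\lambda^{i-1}}=w\,\frac{\lambda^i-\lambda}{\lambda^i}\le(i-1)\frac w{\lambda^i}.$$

We now prove by induction on $w$ that the depth is at most $1+\log_\lambda w$. If the new weight is positive, this follows from the bound just proved.

Suppose that the phase identifies the element after $i$ queries. By the minimality of $j$ we have $|B_{i-1}|\ge2$. Since $S$ is a specifying set, $d_1\ge\cdots\ge d_i\ge1$, and therefore $i\le w$. By (3) and $\lambda<2$, we get $\lambda^{i-1}\le i\le w$, as required.

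Again the whole tree has fewer than $n$ phases. ∎

## 4 Polynomial Time Approximation

We now combine the bounds of Section 3 with those of Section 2.4. Each reduction produces an instance $A$ and an integer $r$. It runs the assumed approximation algorithm and accepts exactly when that algorithm returns a tree for $A$ of depth at most $r$.

We begin with the main result.

**Theorem 1.** Fix a real $D>2$ and $\epsilon>0$. On sets with $\mathrm{DEN}(A)\le D$:

1. there is a polynomial time $(\rho(D)+\epsilon)$-approximation algorithm;
2. there is no polynomial time $(\rho(D)-\epsilon)$-approximation algorithm unless FPT = W[2].

*Proof.* Lemma 9 gives depth at most $\rho(D)\mathrm{OPT}(A)+1$. Part 1 follows from the remark after Lemma 1.

For part 2, write $\rho=\rho(D)$. Choose $0<\gamma<1$ with $(\rho-\epsilon)(1/\rho+2\gamma)\le1$, and put $a=\lceil4/\gamma\rceil$. Take an instance $(U,\mathcal S,\kappa)$ of Lemma 3 with gap $a$ and with $\kappa_0$ large. Put $r=a\kappa$, so that $|U|\le2^r$.

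Let $X$ be given by Lemma 7, and let $A=X*\mathcal S$. By Lemma 6, $\mathrm{DEN}(A)\le D$. Constructing $A$ and running the algorithm take time $2^{O(\kappa)}\mathrm{poly}(|\mathcal S|)$.

If $\tau(\mathcal S)\le\kappa$, then Lemmas 6 and 7 give
$$\mathrm{OPT}(A)\le\kappa+2\kappa+\Big(\frac1\rho+\gamma\Big)r+1\le\Big(\frac1\rho+2\gamma\Big)r.$$
So the algorithm returns a tree of depth at most $r$.

If $\tau(\mathcal S)>a\kappa=r$, then $\mathrm{OPT}(A)>r$ by Lemma 6. The two cases are distinguished, and Lemma 3 gives FPT = W[2]. ∎

The density bound improves on the ratio $\ln n$ only for densities up to about $\log n$. The next theorem shows that it is asymptotically optimal in almost all of that range.

**Theorem 2.** Let $D(n)$ be an unbounded nondecreasing integer function, computable in time $\mathrm{poly}(n)$, with $D(n)\le\log n/(\log\log n)^2$ for large $n$. Let $0<\epsilon<1$. If there is a polynomial time $(1-\epsilon)(\ln2)D(n)$-approximation algorithm for sets with $\mathrm{DEN}(A)\le D(n)$, then $k$-Clique has a randomized FPT algorithm with bounded error.

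*Proof.* Choose a rational $\gamma>0$ with $(1-\epsilon)(1+\gamma)\le1-4\gamma$. Take $(U,\mathcal S)$ from Lemma 4, and put
$$n=\nu^{\lceil2c_0/\gamma\rceil},\qquad D=D(n),\qquad p=\frac{1+\gamma}D,\qquad r=\lfloor(1-4\gamma)D\ln n\rfloor.$$
Since $|U|\le n^{\gamma/2}$, we can divide $X=[n]$ into $2|U|$ groups of size at least $n^{1-\gamma}$. Give each colour to two groups. Choose $n^2$ independent queries, each containing every element independently with probability $p$.

*Density.* Fix $B$ of size $b\ge2$ and a query $Q$, and put $Y=|B\cap Q|$. For large $D$,
$$\mathbb E\min(Y,b-Y)\ge\frac{\mathbb E[Y(b-Y)]}b=(b-1)p(1-p)\ge\Big(1+\frac\gamma2\Big)\frac{b-1}D.$$
The minimum never exceeds $b-1$. So it is at least $(b-1)/D$ with probability at least $\gamma/(2D)$. Hence, except with probability $2^ne^{-\gamma n^2/(2D)}=o(1)$, the queries separate $X$ and $\mathrm{DEN}(X)\le D$.

*Resistance.* For large $D$ we have $p/(1-p)\le(1+2\gamma)/D$, and so
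$$(1-p)^r\ge e^{-rp/(1-p)}\ge n^{-1+2\gamma}.$$
Thus $r$ given queries cover a given group with probability at most $e^{-n^\gamma}$. There are at most $2|U|n^{2r}=e^{\mathrm{polylog}\,n}$ choices of the queries and the group. With probability $1-o(1)$, the adversary that always answers 0 therefore shows that $X$ is $r$-resistant.

Assume that both properties hold, and let $A=X*\mathcal S$. If $G$ has a $k$-clique, then
$$\mathrm{OPT}(A)\le\log\nu+\lceil\log n\rceil\le(1+\gamma)\log n,$$
and the algorithm returns a tree of depth at most $r$. Otherwise $\tau(\mathcal S)>r$, because $r=O((\log\nu/\log\log\nu)^2)$. Then $\mathrm{OPT}(A)>r$ by Lemma 6. ∎

We turn to the extended teaching dimension. First we consider algorithms whose running time is one polynomial for all values of $\mathrm{ETD}(A)$.

**Theorem 3.**

1. For every constant $c$ there are a constant $E_0$ and a polynomial time algorithm whose ratio is at most $(\ln2)\mathrm{ETD}(A)-c$ whenever $\mathrm{ETD}(A)\ge E_0$.
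2. Let $f$ be nondecreasing, and let $f(E)/E$ tend to 0 at a computable rate. There is no polynomial time $f(\mathrm{ETD}(A))$-approximation algorithm unless FPT = W[1].

*Proof.* In Lemma 10 we have $t\le E/2\le\mathrm{OPT}(A)/2$. So the ratio is at most $(\ln2)(E-t/2)+1/2$. A large constant $t$ and $E_0=2t$ give part 1.

For part 2, construct $(U,\mathcal S)$ by Lemma 4 and $(U_0,\mathcal S_0)$ by Lemma 5, both from the same graph $G$. If $\mathcal S_0$ does not cover $U_0$, reject. Put
$$L=\lceil\log\nu\rceil,\qquad z=\lceil L/g\rceil,\qquad r=LM.$$
Let $X$ be given by Lemma 8 for $\mathcal S_0$, $z$ and $U$, and let $A=X*\mathcal S$. Then
$$\log n\le1+c_0L+c_1gz=O(L),$$
with an absolute constant. So $A$ is constructed in polynomial time.

Suppose that $G$ has a $k$-clique. By Lemmas 6 and 8, $\mathrm{ETD}(A)\le k^2M$ and $\mathrm{OPT}(A)\le c_2L$ for an absolute constant $c_2$. Since $M$ grows with $\nu$, we may assume that
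$$\frac{f(k^2M)}{k^2M}\le\frac1{c_2k^2}.$$
The algorithm then returns a tree of depth at most $f(k^2M)\,c_2L\le r$.

Suppose that $G$ has no $k$-clique. Then $z(\tau(\mathcal S_0)-1)\ge zgM\ge r$, so $X$ is $r$-resistant. Also $r=O(k\log\nu\,(\log\log\nu)^2)$, so $\tau(\mathcal S)>r$ by Lemma 4. Lemma 6 gives $\mathrm{OPT}(A)>r$. ∎

When the exponent of the running time may depend on $E$, the best ratio is smaller by a factor of order $\log E$.

**Theorem 4.** Fix an integer $E\ge3$ and $\epsilon>0$. On sets with $\mathrm{ETD}(A)\le E$:

1. there is a polynomial time $(1/\log\lambda_E+\epsilon)$-approximation algorithm, and in particular one with ratio $(E-1)/\log(E-1)$;
2. there is no polynomial time $((E-1)/\log E-\epsilon)$-approximation algorithm unless FPT = W[2].

*Proof.* Specifying sets can be found by trying all sets of at most $E$ indices. Part 1 follows from Lemma 11, the remark after Lemma 1, and (2).

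For part 2, choose an integer $a$ with
$$\Big(\frac{E-1}{\log E}-\epsilon\Big)\Big(\log E+\frac5a\Big)\le E-1.$$
Take an instance $(U,\mathcal S,\kappa)$ of Lemma 3 with gap $a(E-1)$. Put $z=a\kappa$ and $r=z(E-1)$.

Apply Lemma 8 to the singletons of $[E]$. This gives an $r$-resistant $X$ with $\mathrm{ETD}(X)\le E$ and $|X|=2|U|E^z=2^{O(\kappa)}$. Let $A=X*\mathcal S$.

If $\tau(\mathcal S)\le\kappa$, then
$$\mathrm{OPT}(A)\le3\kappa+2+z\log E\le z(\log E+5/a),$$
and the algorithm returns a tree of depth at most $r$. If $\tau(\mathcal S)>a(E-1)\kappa=r$, then $\mathrm{OPT}(A)>r$. Now apply Lemma 3. ∎

Much smaller ratios become possible just above polynomial time.

**Theorem 5.** For every integer $c\ge1$ there is a $\mathrm{DEN}(A)^{1/c}$-approximation algorithm with running time $m^{O(\log^cn)}\mathrm{poly}(n)$.

*Proof.* Put $L=\log n$ and $D=\mathrm{DEN}(A)$. If $\mathrm{OPT}(A)\le L^c$, Lemma 1 finds an optimal tree. Otherwise use the greedy tree. Since $D\ge2$ and $n\ge3$, its depth is at most
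$$1+(\ln2)(D-1/2)L\le DL.$$
We have $\mathrm{OPT}(A)\ge\max(D,L^c)$, so the ratio is at most
$$\min\Big(L,\frac D{L^{c-1}}\Big)\le L^{(c-1)/c}\Big(\frac D{L^{c-1}}\Big)^{1/c}=D^{1/c}.\qquad∎$$

Consequently, if it were NP-hard to achieve even the ratio $\sqrt{\mathrm{DEN}(A)}$, every problem in NP would have a quasi-polynomial time algorithm.

## 5 Application to Disjunctions of Predicates

Let $\mathcal F_\vee$ be the class of all disjunctions of predicates from a family $\mathcal F$. Suppose that it has $n$ distinct functions on a domain of size $m$, and that its Hasse diagram under implication has maximum degree $d$.

Bshouty and Makhoul [2, Section 5.4] find specifying sets of size at most $d$ for this class in time $\mathrm{poly}(n,m)$. They obtain a learner that asks at most $d+(d/\log d)\log n$ membership queries. Using their specifying sets in Lemma 11 lowers both terms.

**Theorem 6.** For $d\ge3$, the class $\mathcal F_\vee$ can be learned in time $\mathrm{poly}(n,m)$ with at most
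$$1+\frac{\log n}{\log\lambda_d}<1+\frac{d-1}{\log(d-1)}\log n$$
membership queries.

## Appendix A

This appendix proves Lemma 5. The construction combines the Reed–Solomon threshold graphs of [8, 10], the hashing of clique-free graphs in [6], and the use of a set and its complement in [12].

A family $\mathcal Z$ of subsets of a set $\Pi$ is *$t$-universal* if it induces all subsets on every set of at most $t$ points. Naor, Schulman and Srinivasan [15] construct such a family of size $2^tt^{O(\log t)}\log|\Pi|$, in time polynomial in this size and in $|\Pi|$.

*Proof of Lemma 5.* Choose a prime $P$ with $\nu^{1/k}\le P\le4\nu^{1/k}$. Since $\nu$ is large, $P>M$. Identify the vertices of $G$ with distinct polynomials of degree less than $k$ over $\mathbb F_P$.

Let $\Pi$ consist of the subsets of $\mathbb F_P$ of size one or two. For an edge $e=uv$ and $j\in[M]$, put $e(j)=\{u(j),v(j)\}\in\Pi$. Let $\mathcal Z$ be a $3g$-universal family on $\Pi$, and let
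$$U_0=[M]\times[M]\times\mathcal Z.$$
The family $\mathcal S_0$ has two kinds of sets.

- For $i\in[M]$ and an edge $e$, the *edge set* $S_{i,e}$ consists of all $(i,j,Z)$ with $e(j)\notin Z$.
- For $j\in[M]$ and $y\in\mathbb F_P^k$, the *tuple set* $T_{j,y}$ consists of all $(i,j,Z)$ such that $\{y_a,y_b\}\in Z$ for all $a<b$.

We have $\log|\Pi|=O(2^g)$ and $M\le2^g$, so $\log|U_0|=O(g)$ with an absolute constant. There are at most $M\nu^2+M4^k\nu\le\nu^3$ sets. So the construction takes polynomial time.

Suppose that $v_1,\ldots,v_k$ form a clique. Take $S_{i,e}$ for every $i$ and every edge $e$ of the clique. For every $j$, take $T_{j,y}$ with $y=(v_1(j),\ldots,v_k(j))$. A point $(i,j,Z)$ that lies in none of these edge sets has $e(j)\in Z$ for every clique edge $e$. It therefore lies in the chosen tuple set with index $j$. Hence
$$\tau(\mathcal S_0)\le M\Big(\binom k2+1\Big)\le k^2M.$$

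Suppose that $G$ has no $k$-clique, and choose at most $gM$ sets. Some index $i$ has at most $g$ chosen edge sets. Let $H$ be the graph formed by their edges. It has at most $2g$ vertices.

Two distinct vertices agree at fewer than $k$ points. So fewer than $2g^2k=M/2$ indices $j$ give the same value to two vertices of $H$. Also, fewer than $M/2$ indices $j$ have more than $2g$ chosen tuple sets. Fix an index $j$ of neither kind.

The set $H(j)=\{e(j):e\in H\}$ is a graph isomorphic to $H$. In particular, it contains no singleton and no $k$-clique. So every chosen $T_{j,y}$ has a pair $\{y_a,y_b\}\notin H(j)$. Select one such pair for each of these at most $2g$ sets.

By universality, some $Z\in\mathcal Z$ contains $H(j)$ and none of the selected pairs. The point $(i,j,Z)$ lies in no chosen set. Therefore $\tau(\mathcal S_0)>gM$. ∎
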